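# Eliminating Auxiliary Tests from Hoare Assumptions in KAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence in Kleene algebra with tests (KAT), modulo Hoare assumptions on primitive actions, can be decided with derivatives at a cost that grows with the number of atoms. That number drops if one first removes the auxiliary tests, which occur in the assumptions but not in the expressions to be compared. In this paper we determine the cost of replacing the assumptions by equations that have no auxiliary tests and the same consequences over the remaining symbols. For $h$ auxiliary tests and a fixed remaining alphabet with at least three actions, the worst-case size is $2^{2^{2^h\pm O(h)}}$. The lower bound holds for assumptions of size $O(h)$, and even if the replacement uses arbitrary KAT equations. For assumptions built from a fixed finite set of Boolean relations that includes equality and the constants, the double logarithm of the worst-case size is $\Theta(h)$, $\Theta(h\log h)$ or $2^{\Theta(h)}$, and we determine which case applies. If one auxiliary test is allowed, a star-free assumption $r=0$ of single exponential size always suffices. When the number of remaining tests grows, assumptions of the form $r=0$ with any fixed number of auxiliary tests can require exponential size.

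## 1 Introduction

Propositional Hoare logic can be carried out inside Kleene algebra with tests (KAT), where facts about primitive instructions become assumptions $bp\overline{b'}=0$ [12]. Almeida, Broda and Moreira [2] defined partial derivatives modulo such assumptions and obtained a decision procedure from them. The procedure ranges over atoms, that is, truth assignments to the primitive tests. Their experiments single out the number of tests as the limiting factor, and they ask for a way of working with fewer atoms. Later work represents atoms symbolically [17, 20] or translates the whole equation into Kleene algebra [19]. In the presence of assumptions there is a more direct possibility. Tests that only name intermediate assertions need not occur in the programs or their specifications. One may try to remove these *auxiliary* tests from the assumptions once, in a preprocessing phase that serves all later queries. Each test removed halves the number of atoms.

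In this paper we determine how far this can be taken. All auxiliary tests can be removed, but the result may need triple exponential size, whatever KAT equations it uses (Propositions 2 and 4). When the assumptions are built from a fixed finite set of Boolean relations, with equality and constants, exactly three growth rates occur (Proposition 7). If we keep one auxiliary test and allow assumptions about sequences of actions, two of the three exponentials disappear (Proposition 8). For assumptions of the form $r=0$ the last one remains in general (Proposition 9). These are unconditional bounds on the size of expressions, measured as trees. They do not restrict symbolic methods, or methods that also rewrite the expressions being compared.

In other logics this operation is called forgetting, or uniform interpolation. Lutz and Wolter [14] proved a tight triple exponential bound for the description logic $\mathcal{ALC}$, which has no iteration. We know of no earlier bounds for KAT. For regular expressions, the closest results are the exponential cost of converting automata [7, 10] and the double exponential cost of complementation [9, 10]. We use the method of Gruber and Holzer [10], together with constructions for two-way automata [8, 11] and for locally testable languages [5]. Each is credited where it is used.

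## 2 Preliminaries

We fix notation and recall the one result about KAT that we need. Further details can be found in [2, 12, 13]. Logarithms are in base 2.

### 2.1 KAT Expressions and Guarded Strings

Let $\Sigma$ be a set of $k\geq1$ actions, and consider a finite set of primitive tests. KAT expressions are built from actions and Boolean expressions with $+$, $\cdot$ and $^*$. The *size* $|e|$ is the number of nodes in the syntax tree of $e$. The size of a set of equations is the sum of the sizes of all their sides.

An *atom* is a truth assignment to the tests, also written as a conjunction of literals. A *guarded string* is a sequence $\alpha_0p_1\alpha_1\cdots p_m\alpha_m$ of atoms and actions, with $m\ge0$. Its *positions* are $0,\dots,m$, its *steps* are the strings $\alpha_{j-1}p_j\alpha_j$, and a *factor* is the part between two positions $i\le j$.

An expression $e$ denotes a set $\mathsf{GS}(e)$ of guarded strings. A Boolean expression denotes the atoms that satisfy it, and an action $p$ denotes all steps $\alpha p\beta$. Sum is union, product joins two strings along a common atom, and star iterates the product. We allow the set of tests to be empty. Guarded strings are then words, and expressions are regular expressions.

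### 2.2 Hoare Assumptions

We write $\Theta\vdash e_1=e_2$ if the equation follows from the KAT axioms and the equations in $\Theta$. As in [2], a *set of assumptions* is a finite set $\Gamma$ of formulas
$$bp\overline{b'}=0\qquad\text{and}\qquad c\le c',$$
where $p\in\Sigma$ and $b,b',c,c'$ are Boolean. It is equivalent to the single equation $r_\Gamma=0$, where $r_\Gamma$ is the sum of all the terms $bp\overline{b'}$ and $c\overline{c'}$.

A guarded string is *$r$-free* if none of its factors belongs to $\mathsf{GS}(r)$. The other strings form the set $\mathsf{GS}(uru)$, where $u=(\sum_{p\in\Sigma}p)^*$. The completeness theorem for hypotheses $r=0$ can thus be stated as follows.

**Proposition 1** ([12, 13]). *One has $r=0\vdash e_1=e_2$ if and only if $\mathsf{GS}(e_1)$ and $\mathsf{GS}(e_2)$ contain the same $r$-free strings.*

## 3 Eliminating Auxiliary Tests

In this section we define the problem and give the general upper bound.

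### 3.1 Eliminants

We divide the primitive tests into a set $T$ of $l$ *visible* tests and a set $X=\{x_1,\dots,x_h\}$ of *auxiliary* tests. Expressions, equations and strings over $\Sigma$ and $T$ are called visible. An *eliminant* of $\Gamma$ is a finite set $\Theta$ of visible equations, of any form, such that
$$\Gamma\vdash e_1=e_2\iff\Theta\vdash e_1=e_2\qquad\text{for all visible }e_1,e_2 .$$

For an expression $r$, let $A(r)$ be the set of visible strings obtained from $r$-free strings by erasing the tests outside $T$. This set is closed under factors. Membership of a string in a visible expression does not depend on the erased tests. Hence, by Proposition 1, for visible $e_1$ and $e_2$,
$$r=0\vdash e_1=e_2\iff \mathsf{GS}(e_1)\cap A(r)=\mathsf{GS}(e_2)\cap A(r).\tag{1}$$
Each guarded string is itself an expression. So $r=0$ and $r'=0$ have the same visible consequences exactly when $A(r)=A(r')$.

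The strings in $A(r_\Gamma)$ are *allowed* by $\Gamma$, and the other visible strings are *forbidden*. A forbidden string is *minimal* if all its proper factors are allowed.

For a visible step $s=\alpha p\beta$, let $R_s$ be the set of pairs $(\xi,\xi')$ of assignments to $X$ for which $(\alpha\xi)p(\beta\xi')$ is $r_\Gamma$-free. A visible string with steps $s_1,\dots,s_m$, where $m\ge1$, is allowed if and only if the formula
$$R_{s_1}(\xi_0,\xi_1)\wedge\dots\wedge R_{s_m}(\xi_{m-1},\xi_m)\tag{2}$$
is satisfiable.

We will describe sets of assumptions by constraints on the values $x_i$ before an action $p$ and the values $x_i'$ after it. A constraint on a bounded number of these variables amounts to a bounded number of assumptions, one for each excluded tuple. A constraint $x_i'=f$, with $f$ a Boolean expression, amounts to $fp\overline{x_i}=0$ and $\overline fpx_i=0$.

### 3.2 A Small Example

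The factorial program in [2, Section 5.2] gives the assumptions
$$t_0p_1\overline{t_1}=0,\quad t_1p_2\overline{t_2}=0,\quad t_2t_3p_3\overline{t_4}=0,\quad t_4p_4\overline{t_2}=0,\quad t_2\le t_2,\quad t_2\overline{t_3}\le t_5 .$$
The tests $t_1,t_2,t_4$ come from annotations, and we take them as auxiliary. Given a visible string, make them true only where the first four assumptions force it. The string is forbidden exactly when the last assumption then fails. Hence
$$t_0p_1p_2(t_3p_3p_4)^*\,\overline{t_3}\;\overline{t_5}=0$$
is an eliminant. It is smaller than the original set, and the number of atoms falls from 64 to 8.

### 3.3 An Upper Bound

Consider nondeterministic automata whose letters are the visible steps. Such an automaton *detects* $\Gamma$ if, for each visible string with at least one step, it accepts the sequence of steps exactly when the string is forbidden. Let $\sigma=k(l+1)4^l$.

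**Lemma 1.** *If an automaton with $Q$ states detects $\Gamma$, then $\Gamma$ has an eliminant $r=0$ of size $O(\sigma4^Q)$.*

*Proof.* Add a new initial state that copies the outgoing transitions of the old initial states. Add a new final state, reached from the old final states by transitions labelled $1$. The empty sequence is now rejected. After merging parallel transitions, every label has size $O(\sigma)$.

Remove the $Q$ old states by state elimination. Each removal raises the largest size of a label from $M$ to at most $4M+4$. Read as a KAT expression, the result denotes the forbidden strings with at least one step. Adding the forbidden atoms gives an expression $r$ for all forbidden strings. Since the allowed strings are closed under factors, $A(r)=A(r_\Gamma)$. ∎

**Proposition 2.** *Every set of assumptions with $h$ auxiliary tests has an eliminant $r=0$ of size $O\big(\sigma\,4^{2^{2^h}}\big)$.*

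*Proof.* Apply Lemma 1 to the automaton whose states are the subsets of $\{0,1\}^h$. It starts in the full set, moves on $s$ to the image under $R_s$, and accepts in the empty set. ∎

## 4 A Triple Exponential Lower Bound

In this section $\Sigma=\{\mathsf a,\mathsf b,\mathsf z\}$ and $T=\emptyset$. The bounds carry over to every larger alphabet. Indeed, substituting $0$ for the additional actions and $1$ for the visible tests leaves $\Gamma$ unchanged and preserves derivability. It therefore turns an eliminant over the larger alphabet into one over $\{\mathsf a,\mathsf b,\mathsf z\}$ of no greater size.

### 4.1 Arbitrary Equations

An eliminant need not describe the forbidden words, since it might derive $w=0$ through a long chain of rewritings. The next lemma shows that it must still contain every minimal forbidden word. The proof builds a language model, in the spirit of [6].

**Lemma 2.** *Let $\Theta$ be an eliminant of $\Gamma$, and let $r$ be the sum of those sides of equations in $\Theta$ that contain no allowed word. Then $\mathsf{GS}(r)$ contains every minimal forbidden word.*

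*Proof.* Let $A$ be the set of allowed words. Suppose that $w$ is minimal forbidden and $w\notin\mathsf{GS}(r)$. For languages $L$ and $L'$, put $L\sim L'$ if $L\cap A=L'\cap A$ and, in case this set is empty, $w\in L\Leftrightarrow w\in L'$. This equivalence is compatible with arbitrary unions.

It is also compatible with products. Let $L\sim L'$. Since $A$ is closed under factors, $LM\cap A=L'M\cap A$. Suppose that this set is empty, and that $w=w_1w_2$ with $w_1\in L$ and $w_2\in M$.

- If $w_1\neq w$, then $w_1\in A$ by minimality, so $w_1\in L'$.
- If $w_1=w$, then $M$ contains the empty word. So $L\subseteq LM$ is disjoint from $A$, and again $w_1\in L'$.

Thus $w\in L'M$, and by symmetry $LM\sim L'M$. Multiplication on the left is treated in the same way.

The quotient by $\sim$ is an idempotent semiring with arbitrary sums, over which the product distributes. It is therefore a Kleene algebra, and a KAT with tests $0$ and $1$.

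This KAT satisfies $\Theta$. By (1), the two sides of an equation in $\Theta$ contain the same allowed words. If they contain none, then both are summands of $r$, and neither contains $w$. However, $\{w\}\not\sim\emptyset$. So $\Theta\nvdash w=0$, although $\Gamma\vdash w=0$, a contradiction. ∎

### 4.2 Permutation Automata

Let $\mathsf a$ and $\mathsf b$ act on the right as permutations of a finite set $V$, generating a transitive group $G$, and fix $v_0\in V$. We call this a *permutation automaton*. It has *diameter at most $D$*, where $D\geq1$, if every element of $G$ is induced by a word of length at most $D$.

The following lemma combines the method of McNaughton [15] and of Gruber and Holzer [10] with the expansion argument of Babai and Szegedy [3]. We give a direct proof of the form that we need.

**Lemma 3.** *Consider a permutation automaton of diameter at most $D$. Let $r$ be a regular expression such that, for all $w\in\{\mathsf a,\mathsf b\}^*$, one has $\mathsf zw\mathsf z\in\mathsf{GS}(r)$ if and only if $v_0w=v_0$. Then $\log|r|\ge |V|/(16D)-1$.*

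*Proof.* Consider the graph on $V$ with edges $v\to v\mathsf a$ and $v\to v\mathsf b$, and let $\kappa=3|V|/(16D)$. We first show that deleting a set $Z$ of fewer than $\kappa$ vertices leaves a strongly connected component $C(Z)$ with more than $|V|/2$ vertices.

Suppose not. List the components so that edges between different components go from later to earlier ones. Let $Y$ be the union of the shortest initial part of the list with at least $|V|/4$ vertices. Then $|Y|<3|V|/4$, and both $Y\mathsf a\setminus Y$ and $Y\mathsf b\setminus Y$ are contained in $Z$. From
$$|Ygg'\setminus Y|\le|Yg\setminus Y|+|Yg'\setminus Y|$$
we get $|Yg\setminus Y|\le D|Z|<3|V|/16$ for all $g\in G$. By transitivity, however, the average of $|Yg\setminus Y|$ over $G$ is $|Y|(1-|Y|/|V|)\ge3|V|/16$. So $C(Z)$ exists. It is unique, and $C(Z')\subseteq C(Z)$ whenever $Z\subseteq Z'$ and $|Z'|<\kappa$.

Next take Thompson's automaton for $r$, with an entry state and an exit state for each node of the syntax tree. Give each product node a third state, placed between its two factors. Every transition then joins states of the same node or of adjacent nodes.

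Call a state $q$ *live* if, for some $w_1,w_2\in\{\mathsf a,\mathsf b\}^*$, the word $\mathsf zw_1$ leads from the initial state to $q$, and $w_2\mathsf z$ leads from $q$ to the final state. Then $v_0w_1w_2=v_0$. Since $w_2$ acts as a permutation, $\varphi(q)=v_0w_1$ does not depend on the choice of $w_1$.

A *lift* of a walk in the graph is a path of live states that has the same label, and whose first state is mapped by $\varphi$ to the first vertex of the walk. All states of a lift are mapped to vertices of the walk. Every walk has a lift, because it extends to a closed walk at $v_0$.

Say that a nonempty connected part $\tau$ of the syntax tree *carries* $Z$ if every walk in $C(Z)$ has a lift that uses only states of $\tau$. The whole tree carries $\emptyset$. Suppose that $\tau$ carries $Z$ and that $|Z|+3<\kappa$. Choose a node $\nu$ whose removal splits $\tau$ into parts of at most half its size. Let $Z'$ consist of $Z$ and the images of the live states of $\nu$. We claim that one of the parts carries $Z'$.

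Otherwise, choose for each part a walk in $C(Z')$ with no lift in that part. By strong connectivity, a single walk in $C(Z')$ contains all of these. If there are no parts, take any walk in $C(Z')$. This walk has a lift in $\tau$. The lift avoids the states of $\nu$, so it lies within one part. It then contains a lift of the walk chosen for that part, a contradiction.

If $3(\log|r|+1)<\kappa$, we can apply the claim $\lfloor\log|r|\rfloor+1$ times and obtain a nonempty tree with less than one node. Hence $3(\log|r|+1)\ge\kappa$. ∎

We say that $\Gamma$ *realizes* a permutation automaton if, for all $w\in\{\mathsf a,\mathsf b\}^*$, the words $\mathsf zw$ and $w\mathsf z$ are allowed, and $\mathsf zw\mathsf z$ is forbidden exactly when $v_0w=v_0$.

**Proposition 3.** *If $\Gamma$ realizes a permutation automaton on $V$ of diameter at most $D$, then every eliminant $\Theta$ of $\Gamma$ satisfies $\log|\Theta|\ge|V|/(16D)-2$.*

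*Proof.* The forbidden words $\mathsf zw\mathsf z$ with $w\in\{\mathsf a,\mathsf b\}^*$ are minimal. The expression $r$ of Lemma 2 contains all of them and no allowed word, so Lemma 3 applies to it. Moreover, $|r|\le2|\Theta|$. ∎

### 4.3 The Assumptions

We need one observation on permutations of $N\ge2$ points. Suppose that $\mathsf a$ fixes one point and permutes the others in a single cycle, and that $\mathsf b$ is a transposition that moves the fixed point. The words $\mathsf a^{N-1-j}\mathsf b\mathsf a^j$, of length $N$, induce all transpositions that move the fixed point. Every transposition is a product of at most three of these. Hence
$$\text{every permutation of the $N$ points is induced by a word of length at most }3N^2.\tag{3}$$

The next proposition is our main result.

**Proposition 4.** *For every $h\ge2$ there is a set of assumptions $\Gamma_h$ of size $O(h)$, with three actions and $h$ auxiliary tests, such that every eliminant $\Theta$ of $\Gamma_h$ satisfies*
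$$\log|\Theta|\ \ge\ 2^{\,2^h-3h-6}-2 .$$

*Proof.* Let $N=2^h$, and let $\omega$ generate the multiplicative group of the field with $N$ elements. Write $\omega^h=\sum_{i=1}^hc_i\omega^{i-1}$ with $c_i\in\{0,1\}$, and identify an assignment to $X$ with the element $\sum_ix_i\omega^{i-1}$. The set $\Gamma_h$ imposes the following constraints, where $2\le i\le h$:
$$\begin{array}{lll}
\mathsf a:& x_1'=c_1x_h, & x_i'=x_{i-1}\oplus c_ix_h;\\[2pt]
\mathsf b:& x_1'=x_1\oplus(\overline{x_2}\cdots\overline{x_h}),\quad & x_i'=x_i;\\[2pt]
\mathsf z:& x_1=0, & x_1'=1.
\end{array}$$
Its size is $O(h)$. The action $\mathsf a$ multiplies by $\omega$, and $\mathsf b$ exchanges the field elements $0$ and $1$. Thus (3) applies.

Let $V$ be the family of all sets of $N/2$ assignments, and let $v_0$ be the set of assignments with $x_1=1$. This is a permutation automaton of diameter at most $3N^2$, and $|V|=\binom N{N/2}\ge2^N/N$.

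The action $\mathsf z$ leads from any assignment outside $v_0$ to any assignment in $v_0$. Since every $w\in\{\mathsf a,\mathsf b\}^*$ acts as a permutation, $\mathsf zw$ and $w\mathsf z$ are allowed. The word $\mathsf zw\mathsf z$ is allowed exactly when $w$ takes some member of $v_0$ out of $v_0$, that is, when $v_0w\ne v_0$. So $\Gamma_h$ realizes the automaton, and Proposition 3 gives $\log|\Theta|\ge2^N/(48N^3)-2$. ∎

Together with Proposition 2, this determines the top exponent up to a term linear in $h$.

**Corollary 1.** *Fix $T$, and fix $\Sigma$ with at least three actions. Let $E(h)$ be the worst-case size of a smallest eliminant, over all sets of assumptions with at most $h$ auxiliary tests. For all large $h$,*
$$2^h-3h-7\ \le\ \log\log E(h)\ \le\ 2^h+2 .$$

## 5 Restricted Assumptions

We now ask how the cost depends on the shape of the assumptions. Throughout this section $T$ and $\Sigma$ are fixed, with $k\ge3$.

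Let $\mathcal R$ be a finite set of Boolean relations containing equality and the constants $\{0\}$ and $\{1\}$. A set $\Gamma$ has *type $\mathcal R$* if each $R_s$ is a conjunction of relations from $\mathcal R$, applied to variables among the $x_i$ and $x_i'$. We define $E_{\mathcal R}(h)$ like $E(h)$, but over sets of type $\mathcal R$ only.

A relation is *Horn*, *bijunctive* or *affine* if it is a conjunction of, respectively, Horn clauses, clauses with at most two literals, or linear equations modulo 2. It is *IHSB* if it is a conjunction of positive unit clauses, implications $x\to y$, and clauses with only negative literals. The *dual Horn* and *dual IHSB* relations are obtained by negating all variables. The set $\mathcal R$ has one of these properties if all its members do. We call $\mathcal R$ *simple* if it is bijunctive, affine, IHSB or dual IHSB.

### 5.1 Upper Bounds

For restricted types, an automaton can guess a refutation of (2) with far fewer states than the subset construction uses. The path and ordering arguments below are related to the simulations of two-way automata by Kapoutsis [11] and by Geffert and Okhotin [8].

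**Proposition 5.** *Let $\Gamma$ have $h\geq1$ auxiliary tests.*

1. *If every $R_s$ is Horn, or every $R_s$ is dual Horn, then an automaton with at most $2\cdot3^h\,h!$ states detects $\Gamma$.*
2. *If $\Gamma$ has a fixed simple type $\mathcal R$, then an automaton with $2^{O(h)}$ states detects $\Gamma$.*

*Proof.* Negating all auxiliary tests does not change the allowed strings, so we omit the dual cases. Fix a description of each $R_s$ by nonempty clauses, or by equations, of the relevant kind.

*Horn relations.* Formula (2) is unsatisfiable if and only if forward chaining derives all variables of some negative clause. Charge each derived variable to the step whose clause derived it. The state at a position records a list of the derived variables of that position, in order of derivation. It also records whether each is charged to the preceding or the following step, and a flag. There are at most $2\cdot3^hh!$ states.

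A transition on $s$ checks that the two lists can be merged into one linear order with the following property: each variable charged to this step is the head of a clause of $R_s$ whose body consists of earlier listed variables. The flag is copied, and it may be raised if all variables of a negative clause of $R_s$ are listed. In an initial state the flag is down and nothing is charged to a preceding step. In a final state the flag is up and nothing is charged to a following step.

A refutation gives an accepting run. Conversely, two linear orders that agree on their common elements have a common linear extension. So the orders along an accepting run can be merged, one step at a time, into a single order. In this order every listed variable follows from earlier ones, and (2) is unsatisfiable.

*Affine relations.* Formula (2) is unsatisfiable if and only if some of its equations add up to $0=1$. The states are the $2^{h+1}$ pairs $(\lambda,\delta)$ of a linear form in $X$ and a bit. There is a transition on $s$ from $(\lambda,\delta)$ to $(\lambda',\delta')$ if
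$$\lambda(\xi)\oplus\lambda'(\xi')=\delta\oplus\delta'$$
is a sum of equations of $R_s$. The initial state is $(0,0)$ and the final state is $(0,1)$.

*Bijunctive and IHSB relations.* Consider the implication graph on the literals of (2). Each of its edges belongs to one step. In the bijunctive case, (2) is unsatisfiable if and only if some variable and its negation can be reached from each other. In the IHSB case, it is unsatisfiable if and only if every variable of some negative clause can be reached from a positive unit clause. In both cases a witness consists of $d$ simple paths, where $d$ depends only on $\mathcal R$ and repetitions are allowed.

Attach a dangling incoming edge to the start of each path, and a dangling outgoing edge to its end. On each path, every literal then has equal in-degree and out-degree, at most one. Conversely, take a set of edges with exactly one dangling edge of each kind, and with equal in-degree and out-degree at every literal. Such a set contains a path between the two dangling edges.

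The automaton guesses $d$ such sets, step by step. For each set it stores which dangling edges have been placed. It also stores the contribution of the last step, in $\{-1,0,1\}$, to the degree difference of each of the $2h$ current literals. These values are zero at both ends of the string, and elsewhere the next step must cancel them.

Each condition on endpoints concerns a single step: a variable and its negation, a positive unit clause, or the variables of one negative clause. It is checked when the corresponding dangling edges are placed. There are at most $(4\cdot3^{2h})^d$ states. ∎

### 5.2 Lower Bounds

The next proposition gives the matching examples. In both of them, $\mathsf a$ and $\mathsf b$ only move values between tests, which is expressed by equalities $x_j'=x_i$. The idea of forcing an order of derivation also underlies the state lower bound in [8].

**Proposition 6.** *For all $h,n\ge2$ there are sets of assumptions over $\{\mathsf a,\mathsf b,\mathsf z\}$ with the following properties.*

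1. *The first has $h$ auxiliary tests and consists of $O(h)$ Horn constraints, each on at most three variables. All its eliminants satisfy $\log|\Theta|\ge h!/(48h^2)-2$.*
2. *The second has $3n$ auxiliary tests and consists of $O(n)$ equalities and constant constraints. All its eliminants satisfy $\log|\Theta|\ge2^n/(48n)-2$.*

*Proof.* In both constructions $\mathsf z$ imposes a satisfiable precondition and, independently, a satisfiable postcondition. So $\mathsf zw$ and $w\mathsf z$ are allowed for all $w\in\{\mathsf a,\mathsf b\}^*$. By Proposition 3 it remains to analyse the words $\mathsf zw\mathsf z$.

*First set.* Let $\mathsf a$ keep $x_1$ and shift the values of $x_2,\dots,x_h$ cyclically. Let $\mathsf b$ exchange the values of $x_1$ and $x_2$ and keep the others. Take $V$ to be the symmetric group on $\{1,\dots,h\}$, with $v_0$ the identity. By (3), the diameter is at most $3h^2$.

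For $1\le i\le h+1$ consider the clause
$$C_i:\quad x_{i-2}\wedge x_{i-1}\to x_i,$$
where $x_{-1}$ and $x_0$ stand for $1$, and $x_{h+1}$ stands for $0$. The action $\mathsf z$ requires the clauses of even index before it, and those of odd index after it. The former hold when all tests are false, and the latter when only $x_1$ is true.

Let $w$ move the value of $x_i$ to $x_{\pi(i)}$. If $\pi$ is the identity, then $\mathsf zw\mathsf z$ needs one assignment to satisfy all the $C_i$, which is impossible.

Otherwise, let $j$ be the least index moved by $\pi$, so that $\pi(j)>j$ and $\pi^{-1}(j)>j$. Identify an assignment with the set of indices of its true tests. The set $\{1,\dots,j\}$ violates only $C_{j+1}$. A set $\{1,\dots,j-1,j'\}$ with $j'>j$ violates only $C_j$.

- If $j$ is odd, start $w$ in $\{1,\dots,j\}$. It ends in $\{1,\dots,j-1,\pi(j)\}$.
- If $j$ is even, start $w$ in $\{1,\dots,j-1,\pi^{-1}(j)\}$. It ends in $\{1,\dots,j\}$.

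In both cases the odd clauses hold at the start and the even clauses hold at the end. So $\mathsf zw\mathsf z$ is allowed.

*Second set.* Use tests $x_{i,0}$, $x_{i,1}$ and $y_i$, for $i\in\mathbb Z_n$. The action $\mathsf a$ moves all values from index $i$ to index $i+1$. The action $\mathsf b$ exchanges the values of $x_{0,0}$ and $x_{0,1}$ and keeps the others. Before $\mathsf z$ we require $x_{i,0}=y_i$ for all $i$. After $\mathsf z$ we require
$$1=x_{0,0},\quad y_0=x_{1,0},\quad\dots,\quad y_{n-2}=x_{n-1,0},\quad y_{n-1}=0 .$$

Let $V=\{0,1\}^{\mathbb Z_n}$, where $\mathsf a$ rotates the coordinates and $\mathsf b$ flips coordinate $0$. Let $v_0$ be the zero vector. Every element of the group is a translation followed by a rotation. Any translation is obtained from $n$ letters $\mathsf a$ and at most $n$ letters $\mathsf b$. So the group is transitive and the diameter is at most $3n$.

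Expressed in terms of the values at the start of $w$, the precondition of the second $\mathsf z$ reads $x_{i,\delta_i}=y_i$ for all $i$, where $(\delta_i)$ is a rotation of $v_0w$. If all $\delta_i$ are zero, the equalities form a chain from $1$ to $0$. Otherwise the chain is broken, each $x_{i,1}$ occurs in at most one equality, and the system is satisfiable. ∎

In particular, Lemma 1 and the first parts of Propositions 5 and 6 settle the case of arbitrary Horn relations $R_s$. There the double logarithm of the worst-case size is $h\log h\pm O(h)$.

### 5.3 The Classification

A relation is *definable* from $\mathcal R$ if it is an existentially quantified conjunction of relations from $\mathcal R$. We use the following consequence of Post's classification [16], for which the clausal descriptions are given in [4]. If $\mathcal R$ contains equality and both constants and is not simple, then the relations definable from it are exactly the Horn relations, exactly the dual Horn relations, or all Boolean relations.

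**Proposition 7.** *Fix $T$, and fix $\Sigma$ with at least three actions. For every finite set $\mathcal R$ of Boolean relations containing equality and both constants,*
$$\log\log E_{\mathcal R}(h)=\begin{cases}\Theta(h)&\text{if $\mathcal R$ is simple,}\\ \Theta(h\log h)&\text{if $\mathcal R$ is Horn or dual Horn, and not simple,}\\ 2^{\Theta(h)}&\text{otherwise.}\end{cases}$$
*In each case the lower bound is attained by sets of assumptions of size $O(h)$.*

*Proof.* The upper bounds follow from Lemma 1 and Propositions 2 and 5. The second set of Proposition 6 has type $\mathcal R$ for every $\mathcal R$, which settles the first case.

For the second case, take the first set of Proposition 6, or its dual. For the third case, take $\Gamma_h$ and name the partial products $\overline{x_2}\cdots\overline{x_i}$ by existentially quantified variables. In both cases each action is described by $O(h)$ constraints from a fixed finite collection, all definable from $\mathcal R$.

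Replace each constraint by its definition. Turn every quantified variable into a new auxiliary test, which is read before the action and left unconstrained after it. At each position the new tests are constrained only by the following step, so the allowed words do not change. Hence the eliminants do not change either. The new set has type $\mathcal R$, size $O(h)$ and $O(h)$ auxiliary tests. ∎

The three cases are those in which the satisfiability problem for $\mathcal R$ is known to be in NL or $\oplus$L, P-complete, and NP-complete, respectively [1, 18]. Here they are separated without any complexity assumption.

## 6 Keeping One Auxiliary Test

We finally show that two of the three exponentials are due to the last auxiliary test. A single test can spell out, over several steps, the values that all the old tests had at one position. The construction adapts the encoding of automaton states by Crespi Reghizzi and San Pietro [5].

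**Proposition 8.** *Let $\Gamma$ have $h\ge1$ auxiliary tests, and let $y$ be a new test. There is a star-free expression $r$ over $\Sigma$ and $T\cup\{y\}$, of size $(k2^{l+1})^{O(h)}$, such that $r=0$ and $\Gamma$ have the same visible consequences.*

*Proof.* Encode an assignment $\xi$ to $X$ by the word $110\,\xi(x_1)0\,\xi(x_2)0\cdots\xi(x_h)0$, of length $B=2h+3$. In a concatenation of codewords, the factor $11$ occurs exactly at the beginnings of the codewords.

A guarded string over $T\cup\{y\}$ is a visible string with one bit at each position. A *run* of it is a sequence $\xi_0,\dots,\xi_m$ of assignments to $X$ that extends the visible string to an $r_\Gamma$-free one. Call the string *good* if it has a run with the following property: the bits form a factor of a concatenation of codewords, in which any codeword that begins at a position $j$ of the string encodes $\xi_j$. Factors of good strings are good, and every allowed string can be given bits that make it good.

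Let $r$ be the sum of all strings with at most $2B$ positions that are not good. It has the stated size. Good strings are $r$-free, so $A(r_\Gamma)\subseteq A(r)$.

Conversely, consider an $r$-free string. All its factors with at most $2B$ positions are good, so we may assume that it has more than $2B$ positions. Let $j_0<\dots<j_t$ be the positions at which a complete codeword begins, and let $\eta_0,\dots,\eta_t$ be the encoded assignments. Goodness of the factors with $2B$ positions shows that $j_0<B$ exists, that $j_{i+1}=j_i+B$, and that fewer than $2B$ positions remain from $j_t$ on. Hence the following factors are good.

- The prefix ending at $j_0+B-1$. It gives a run up to $j_0$ that ends in $\eta_0$.
- The factor from $j_i$ to $j_{i+1}+B-1$. It gives a run from $\eta_i$ at $j_i$ to $\eta_{i+1}$ at $j_{i+1}$.
- The suffix beginning at $j_t$. It gives a run from $\eta_t$ to the end of the string.

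These runs agree where they meet, and each assumption concerns at most one step. Together they form a run of the whole string. Thus $A(r)\subseteq A(r_\Gamma)$, and (1) completes the proof. ∎

For the sets $\Gamma_h$, size $2^{O(h)}$ is therefore enough with two atoms, while triple exponential size is needed with one. In general, if $\Gamma$ has size $n$ and all symbols occur in it, Proposition 8 gives size $2^{O(n^2)}$. The next proposition shows, by a rectangle argument from communication complexity, that no fixed number of tests makes this polynomial.

**Proposition 9.** *For every $n\geq1$ there is a set of assumptions $\Gamma$ of size $O(n)$, with one action and $n$ visible tests, that has the following property. If $r$ uses $g$ tests outside $T$, and $r=0$ has the same visible consequences as $\Gamma$, then $|r|\ge2^{n/4^g}-2$.*

*Proof.* Let $\Gamma$ consist of $1\le x_1+\dots+x_n$ and, for $1\le i\le n$,
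$$x_it_i\,p\,t_i=0,\qquad x_i\overline{t_i}\,p\,\overline{t_i}=0 .$$
A visible step $\alpha p\beta$ is allowed if and only if $\alpha\ne\beta$.

Let $p$ occur $m$ times in $r$. The pairs of atoms $(\gamma,\gamma')$ with $\gamma p\gamma'\in\mathsf{GS}(r)$ form a union of at most $m$ rectangles $P\times P'$. This follows by induction on $r$. A sum takes the rectangles of both summands, a product restricts one side of each rectangle of its factors, and a star keeps the rectangles unchanged. Two more rectangles account for the atoms in $\mathsf{GS}(r)$. So the steps that are not $r$-free form a union of at most $m+2$ rectangles.

For each visible atom $\alpha$, the step $\alpha p\alpha$ is forbidden. So for each of the $4^g$ pairs $(\eta,\eta')$ of assignments to the extra tests, we can choose a rectangle containing $(\alpha\eta,\alpha\eta')$. If two atoms $\alpha\neq\beta$ received the same $4^g$ choices, then every pair $(\alpha\eta,\beta\eta')$ would lie in a rectangle. Then $\alpha p\beta\notin A(r)$, although this step is allowed. Hence $(m+2)^{4^g}\ge2^n$. ∎

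## 7 Conclusion

With $l$ visible and $h$ auxiliary tests, preprocessing the assumptions can reduce the number of atoms from $2^{l+h}$ to $2^{l+1}$ at a single exponential cost in size. The last halving, to $2^l$, costs a triple exponential in the worst case. It still costs a double exponential when the assumptions only equate auxiliary tests with one another or with constants.

Some questions remain about the intermediate range. With one auxiliary test, our bounds for assumptions of size $n$ are $2^{\Omega(n)}$ and $2^{O(n^2)}$. Proposition 9 gives nothing once about $\frac12\log n$ tests may be kept. It also applies only to hypotheses $r=0$, and we do not know whether arbitrary equations with one auxiliary test can be substantially shorter.
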